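# Honest Implementability with Dynamic Population: A Counterexample and a Short Proof of a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon mechanisms in which agents report evolving private preferences and choose when to leave. The main theorem of Zhang and Zhu (arXiv:2003.03173) characterizes the honestly implementable mechanisms by explicit payment formulas. We show that both directions of that theorem are false, so it cannot be proved as stated. We then prove a corrected necessary and sufficient condition, of the envelope and integral-monotonicity form due to Pavan, Segal and Toikka. It covers any number of agents and arbitrary measurable allocation and stopping rules. It assumes one-dimensional Markov preferences with independent shocks and transition densities, bounded payoffs, and utilities and transitions that are differentiable in the preference with suitably bounded derivatives. The proof consists of one differentiation under an expectation and one identity.

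## I. Introduction

A planner who allocates resources over time must often rely on agents who know their own preferences and are free to leave. An agent can then deviate by misreporting, by changing his exit time, or by doing both. Zhang and Zhu [1] call a mechanism *honestly implementable in perfect Bayesian Nash equilibrium* (PBNE-HI) when no such deviation pays. Their Theorem 1 asserts that this happens exactly when the payments are given by certain integral formulas.

This note does not prove that assertion, because it is false. One three-period, single-agent environment refutes both directions (Proposition 1). We prove instead a corrected equivalence in the same model, under the regularity conditions of Assumption 1 (Theorem 1). The correction evaluates the envelope integral along the stopping rule actually used. It also adds integration constants, a monotonicity inequality, and slack in the payment for the option that an agent declines.

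The closest earlier result is Theorem 3 of Pavan, Segal and Toikka [2]. It characterizes incentive compatibility in Markov environments by an envelope formula and integral monotonicity, extending the static theory (e.g., [3], [4]). Our theorem adapts it by treating the exit decision as part of the message, and we claim no novelty for the form of the condition. The touching argument that we use for the envelope formula is that of Milgrom and Segal [5], and the representation of preferences by independent shocks comes from [6], [2]. Yoon [7] gives an elementary backward derivation for one agent and two periods without exit. Related work treats posted prices for stopping [8], exit options [9], [10], and hidden actions [11].

The proof is short because it differentiates only one period at a time. The transition density smooths out the kinks that stopping creates in the next period's value, so the payoff from any fixed message is differentiable everywhere. We need neither the general envelope theorem and separate one-stage-deviation lemma of [2], nor the distance functions and threshold rules of [1]. No result of the cited papers is used in the proofs. A label such as (Z19) refers to equation (19) of [1].

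**Information structure.** There are finitely many agents and periods $t=0,\dots,T$. We describe one agent $i$ and drop his index. In period $t$ he privately observes a preference $x$ in a compact interval $X_t$. He sends a message $(y,Y)$, consisting of a report $y\in X_t$ and a decision $Y\in\{S,\bar S\}$ to stop or continue. Only $S$ is available at $T$. His *record* $\eta$ lists his past reports and allocations, and is his source of information about the others.

**Mechanism.** Let $x_{-i}$ be the other agents' current reports, with a placeholder for anyone who has left. The agent receives $a=\sigma_t(y,x_{-i})$, which lies in a standard Borel space, and obtains utility $u_t(x,a)$. He is paid $\rho_t(y,x_{-i})$ if he continues and $\gamma_t(y,x_{-i})+\beta_t$ if he stops, where $\beta_t$ is a constant posted price. We also allow $\rho_t$ and $\gamma_t$ to depend on $\eta$, which only enlarges the class of mechanisms.

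**Preference dynamics.** The next preference has a distribution function $F_{t+1}(\cdot\mid x,a)$ with a density. We write it as

$$x'=\kappa_{t+1}(x,a,\omega):=F_{t+1}^{-1}(\omega\mid x,a), \tag{1}$$

where $\omega$ is uniform on $(0,1)$. All initial preferences and all shocks $\omega$ are independent.

**Conventions.** The symbol $\partial$ denotes the derivative in the true preference with the allocation held fixed. Dependence on the record is usually suppressed. Period-$t$ functions are evaluated at $\eta$, and period-$(t+1)$ functions at $\eta'=(\eta,y,a)$.

*Table I: Main notation*

| Symbol | Meaning |
|---|---|
| $\zeta_t$ | stopping rule |
| $Q^Y_t(x,y)$ | payoff of preference $x$ from the message $(y,Y)$ |
| $m^Y_t(x,y)$, $m_t(x)$ | marginal value of $x$ under a given message, and under honesty |
| $\phi_t$ | characterizing function |
| $\lambda^Y_t$ | slack in the payment for decision $Y$ |

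## II. Decision-Making Model

The analysis in [1] differentiates $u_t$ and $\kappa_t$ without listing hypotheses. We use the following.

**Assumption 1.** All functions are Borel, and $u_t,\rho_t,\gamma_t$ are bounded. The maps $u_t(\cdot,a)$ and $\kappa_t(\cdot,a,\omega)$ are differentiable. Moreover $|\partial u_t|\le L$ and $|\partial\kappa_t(x,a,\omega)|\le B(\omega)$, for a constant $L$ and an integrable function $B$.

### A. Stopping Rules and Beliefs

A stopping rule is a sequence of Borel maps $\zeta_t(x,\eta)\in\{S,\bar S\}$ with $\zeta_T=S$. Fix one for each agent, and suppose that the agents other than $i$ report truthfully and follow theirs.

Let $W$ collect those agents' initial preferences and shocks. Then $x_{-i}$ is a function of $W$ and of agent $i$'s past reports. His belief about $W$ starts at the prior. After each report $y$, it is conditioned on the observed value of $\sigma_t(y,x_{-i})$. We fix Borel versions of these conditional laws and use them off the equilibrium path as well.

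The agent's own preferences and reports are functions of his past allocations and of randomness independent of $W$. They therefore carry no further information about $W$. Under any strategy his belief depends on $\eta$ alone, and he faces a Markov decision problem with state $(x,\eta)$.

Write $\mathbb E^y$ for the expectation over $x_{-i}$ under this belief and over an independent $\omega$, with $a=\sigma_t(y,x_{-i})$. The law of $(x_{-i},a,\eta',\omega)$ does not involve $x$. Given a continuation value $\phi_{t+1}$, the two kinds of message are worth

$$
\begin{aligned}
Q^S_t(x,y)&=\mathbb E^y\big[u_t(x,a)+\gamma_t\big]+\beta_t,\\
Q^{\bar S}_t(x,y)&=\mathbb E^y\big[u_t(x,a)+\rho_t+\phi_{t+1}(\kappa_{t+1}(x,a,\omega))\big].
\end{aligned}\tag{2}
$$

### B. Honest Implementation

The *honest strategy* sends $(x,\zeta_t(x))$ in every state.

**Definition 1.** A mechanism *honestly implements* a profile $\zeta$ of stopping rules if, for each agent and from every period and state, the honest strategy maximizes his expected remaining payoff when the others use theirs. It is *PBNE-HI* if it honestly implements some $\zeta$.

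This is condition (Z10), which compares truthful reporting with any other reporting strategy when each is followed by optimal stopping. We allow history-dependent deviations. This makes no difference, because the necessity proof below uses only a single misreport.

## III. Characterizing Honest Behavior

### A. The Original Statement

Theorem 1 of [1] asserts that a mechanism is PBNE-HI if and only if

$$
\rho_t=\phi^{\bar S}_t(y)-\mathbb E^y\big[\phi^{\bar S}_{t+1}(\kappa_{t+1}(y,a,\omega))\big]-u_t(y,a),\qquad
\gamma_t=\phi^S_t(y)-u_t(y,a), \tag{3}
$$

where, for arbitrary base points $x^\delta_t\in X_t$,

$$
\phi^S_t(x)=\int_{x^\delta_t}^x h_t(t,\ell)\,d\ell,\qquad
\phi^{\bar S}_t(x)=\max_{t\le\tau\le T}\int_{x^\delta_t}^x h_t(\tau,\ell)\,d\ell. \tag{4}
$$

There are two ways to read $h$. In the *literal reading*, $h_t(\tau,\cdot)$ is the derivative of $J_t(\cdot,\tau)$, the expected payoff from period $t$ onward of a truthful agent who leaves at $\tau$. In the *envelope reading*, based on Lemma 2 of [1], it is

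$$
H_t(\tau,x)=\mathbb E\Big[\sum_{s=t}^{\tau}\partial u_s\prod_{k=t+1}^{s}\partial\kappa_k\ \Big|\ x_t=x\Big], \tag{5}
$$

computed along the truthful path. Equation (Z26) carries an extra overall minus sign, which we treat as a misprint.

One defect is that (3)–(4) contain no monotonicity condition. Take one agent, $T=0$, $X_0=[0,1]$, $u_0=xa$, $\sigma_0(y)=1-y$ and $x_0^\delta=0$. The payment $\gamma_0(y)=y^2/2$ satisfies (3)–(4) in both readings, yet preference $0$ gains $1/2$ by reporting $1$.

One might hope to save the theorem by adding the posted price (Z21) and the inequalities (Z22)–(Z24), or by allowing additive constants. Neither is enough.

**Proposition 1.** *There are two single-agent mechanisms with $T=2$, satisfying Assumption 1 above and Assumptions 1–3 of [1], with the following properties in both readings.*

*(a) The first satisfies (3)–(4) and (Z21)–(Z24), but is not PBNE-HI.*

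*(b) The second is PBNE-HI, but violates (3)–(4) for every choice of base points. In the envelope reading it does so even if constants are added to the functions in (4).*

*Proof.* See Appendix A.

### B. The Corrected Condition

Given $\sigma$ and $\zeta$, define backward in time, with $x'=\kappa_{t+1}(x,a,\omega)$,

$$
\begin{aligned}
m^S_t(x,y)&=\mathbb E^y[\partial u_t(x,a)],\\
m^{\bar S}_t(x,y)&=\mathbb E^y\big[\partial u_t(x,a)+\partial\kappa_{t+1}(x,a,\omega)\,m_{t+1}(x')\big],\\
m_t(x)&=m^{\zeta_t(x)}_t(x,x).
\end{aligned}\tag{6}
$$

By Assumption 1, these functions are Borel and bounded in absolute value by some constant $M$. They do not depend on the payments. Unrolling (6) shows that $m_t$ is the expression (5) with $\tau$ equal to the random exit time under $\zeta$.

For bounded Borel functions $c_t(\eta)$, put

$$\phi_t(x)=c_t+\int_{x^\delta_t}^x m_t(\ell)\,d\ell. \tag{7}$$

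**Lemma 1.** *Suppose Assumption 1 holds and, if $t<T$, that $\phi_{t+1}$ has the form (7). Then $Q^Y_t(\cdot,y)$ is differentiable on $X_t$ with derivative $m^Y_t(\cdot,y)$. In particular, it is $M$-Lipschitz.*

*Proof.* See Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds, and fix arbitrary base points. A mechanism honestly implements $\zeta$ if and only if each agent has functions $\phi_t$ of the form (7) and functions $\lambda^Y_t$ such that, for all $t$, $\eta$, $x,y\in X_t$ and available $Y$,*

$$\mathbb E^y[\gamma_t]+\beta_t=\phi_t(y)-\mathbb E^y[u_t(y,a)]-\lambda^S_t(y), \tag{8}$$

$$\mathbb E^y[\rho_t]=\phi_t(y)-\mathbb E^y\big[\phi_{t+1}(\kappa_{t+1}(y,a,\omega))+u_t(y,a)\big]-\lambda^{\bar S}_t(y)\quad(t<T), \tag{9}$$

$$\lambda^Y_t(y)+\int_y^x\big[m_t(\ell)-m^Y_t(\ell,y)\big]\,d\ell\ \ge\ 0,\qquad \lambda_t^{\zeta_t(y)}(y)=0. \tag{10}$$

*In that case $\phi_t$ is the payoff of the honest strategy. A mechanism is thus PBNE-HI if and only if these conditions hold for some $\zeta$.*

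*Proof.* See Appendix C.

Equations (8)–(9) are the counterparts of (3). The slack vanishes for the decision that the agent takes, so the corresponding expected payment is determined by $\sigma$, $\zeta$ and the constants. The other payment only has to be low enough. The exit time in (7) is the one that maximizes the agent's payoff, which need not be the one that maximizes the integral in (4).

The payments can be eliminated, which gives the reduction of the planner's problem sought in [1].

**Corollary 1.** *Suppose Assumption 1 holds, and fix $\sigma$, $\zeta$ and $\beta$. Some payments $\rho,\gamma$, allowed to depend on records, honestly implement $\zeta$ if and only if, for every agent and all $t,\eta,x,y$,*

$$\int_y^x\big[m_t(\ell)-m^{\zeta_t(y)}_t(\ell,y)\big]\,d\ell\ \ge\ 0. \tag{11}$$

*Proof.* See Appendix D.

In the one-period example above, the left side of (11) is $-(x-y)^2/2$. No payment implements that allocation rule, so restoring the sign in (Z26) would not help.

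The original formulas remain valid in the following case.

**Corollary 2.** *Suppose Assumption 1 holds, $\beta=0$, and $\zeta$ keeps every agent until $T$. Let $\rho,\gamma$ be given by (3)–(4) in the envelope reading. The mechanism honestly implements $\zeta$ if and only if, for every agent, the maximum in (4) is always attained at $\tau=T$ and (10) holds with $\lambda^{\bar S}_t=0$ and $\lambda^S_t=\phi^{\bar S}_t-\phi^S_t$.*

*Proof.* See Appendix D.

The condition on the maximum holds, for example, when $\partial u_t\ge0$, $\partial\kappa_t\ge0$ and $x_t^\delta=\min X_t$.

## IV. Conclusion

The payment formulas of [1] are neither necessary nor sufficient for honest implementability. Under Assumption 1, an exact characterization follows from evaluating the envelope integral along the agent's stopping rule and imposing one inequality for joint deviations in reporting and exit. Both directions reduce to the identity (13) below.

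## Appendix

### A. Proof of Proposition 1

Let preferences and allocations lie in $[0,1]$. Set $\sigma_t(y)=y$, $u_0=u_1=0$ and $u_2(x,a)=12x$. For both transitions let

$$F(z\mid x,a)=z-\tfrac12(x-a)\,z(1-z).$$

The density is $f=1+(x-a)(z-\tfrac12)\ge\tfrac12$, and $\partial\kappa=z(1-z)/(2f)\le\tfrac14$ at $z=\kappa$. Integrating $1-F$ gives

$$\mathbb E[x']=\tfrac12+\tfrac{x-a}{12},\qquad \mathbb E\big[\max(x',\tfrac12)\big]=\tfrac58+\tfrac{x-a}{24}.$$

Take $\gamma\equiv0$, $(\beta_0,\beta_1,\beta_2)=(0,\tfrac12,0)$ and $\rho_1(y)=y-6$. The two mechanisms differ only in $\rho_0$.

In period 2 the agent gets $12x$ whatever he reports. In period 1, stopping gives $\tfrac12$ and continuing gives $(y-6)+(6+x-y)=x$. Truthful reporting is therefore optimal in both periods, and the period-1 value is $\max(x,\tfrac12)$. In period 0, stopping gives $0$ and continuing gives

$$\rho_0(y)+\tfrac58+\tfrac{x-y}{24}. \tag{12}$$

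After a truthful report the next preference is uniform, so each factor $\partial\kappa$ in (5) has conditional mean $\tfrac1{12}$. Hence

$$H_2(2,\cdot)=12,\qquad H_1(2,\cdot)=1,\qquad H_0(2,\cdot)=\tfrac1{12},$$

and the other $H_t(\tau,\cdot)$ vanish. For the literal reading,

$$J_2(x,2)=12x,\quad J_1(x,1)=\tfrac12,\quad J_1(x,2)=x,\quad J_0(x,0)=0,\quad J_0(x,1)=J_0(x,2)=\rho_0(x)+\tfrac12.$$

Both choices of $\rho_0$ below are increasing, so $J_t(x,t+1)-J_t(x,t)$ is increasing in $x$. This is Assumption 2 of [1]. Assumption 1 of [1] holds by boundedness, and its Assumption 3 holds with equality.

*(a)* Let $\rho_0(y)=\tfrac y{12}-\tfrac12$ and $x^\delta_t=0$. In both readings, (4) gives

$$\phi^S_0=\phi^S_1=0,\qquad \phi^{\bar S}_0(x)=\tfrac x{12},\qquad \phi^{\bar S}_1(x)=x,\qquad \phi^S_2(x)=\phi^{\bar S}_2(x)=12x.$$

Substitution verifies (3). But (12) equals $\tfrac18+\tfrac{x+y}{24}$. Preference $0$ earns $\tfrac18$ by reporting truthfully and $\tfrac16$ by reporting $1$, so the mechanism is not PBNE-HI.

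It remains to check the additional conditions of [1].

- The sum in (Z21) telescopes to $\phi^{\bar S}_t(\epsilon_t)-\phi^S_t(\epsilon_t)$. This equals $\beta_t$ for the thresholds $\epsilon=(0,\tfrac12,1)$.
- Condition (Z22) holds with equality, because $u_t(x,a)=\phi^S_t(x)$.
- At $t=1$, both sides of (Z23) equal $y-x$. At $t=0$, the distance for $\tau=1$ is $\beta_1=\tfrac12\ge\tfrac{y-x}{12}$.
- Condition (Z24) asks for $\phi^{\bar S}_t\ge\phi^S_t$ with equality at $T$, which holds.

The example therefore refutes Proposition 3 of [1] as well.

*(b)* Let $\rho_0(y)=1+\tfrac y{24}$. Then (12) equals $\tfrac{13}8+\tfrac x{24}$ for every report, so the mechanism is PBNE-HI.

Suppose (3)–(4) hold for some base points. Then $\phi^{\bar S}_1\ge\phi^S_1=0$, and (3) gives

$$\phi^{\bar S}_0(x)=1+\tfrac x{24}+\int_0^1\phi^{\bar S}_1(z)\,dz\ \ge\ 1.$$

This contradicts $\phi^{\bar S}_0(x^\delta_0)=0$.

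In the envelope reading, (4) gives $\phi^{\bar S}_0(x)=\tfrac1{12}\max(x-x_0^\delta,0)$, whose slope is $0$ or $\tfrac1{12}$. Equation (3) requires slope $\tfrac1{24}$, so adding constants cannot help. ∎

### B. Proof of Lemma 1

Fix $x$, $y$, $\eta$ and a realization of $x_{-i}$. This fixes $a$ and $\eta'$. By (7), the function $\phi_{t+1}(\cdot,\eta')$ is $M$-Lipschitz and has derivative $m_{t+1}(\cdot,\eta')$ outside a Lebesgue-null set.

Since $x'=\kappa_{t+1}(x,a,\omega)$ has a density, it avoids that set for almost every $\omega$. For such $\omega$, the chain rule shows that $\phi_{t+1}(\kappa_{t+1}(\cdot,a,\omega))$ has derivative $\partial\kappa_{t+1}(x,a,\omega)\,m_{t+1}(x')$ at $x$.

The difference quotients of this function are bounded by $MB(\omega)$, and those of $u_t(\cdot,a)$ by $L$. The payments do not depend on $x$. Dominated convergence, first in $\omega$ and then in $x_{-i}$, lets us differentiate (2) under the expectation, and the result is (6). For $Y=S$ only the term $u_t$ is needed. ∎

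### C. Proof of Theorem 1

Equations (8)–(9) say exactly that $\lambda^Y_t(y)=\phi_t(y)-Q^Y_t(y,y)$. When they hold and the $\phi_t$ have the form (7), Lemma 1 gives

$$\phi_t(x)-Q^Y_t(x,y)=\lambda^Y_t(y)+\int_y^x\big[m_t(\ell)-m^Y_t(\ell,y)\big]\,d\ell. \tag{13}$$

Condition (10) is then equivalent to

$$\phi_t(x)\ge Q^Y_t(x,y)\ \text{ for all } x,y,Y,\quad\text{with equality when }(y,Y)=(x,\zeta_t(x)). \tag{14}$$

*Sufficiency.* Suppose (7)–(10) hold, so that (14) holds. Assume inductively that, from period $t+1$, no strategy earns more than $\phi_{t+1}$ and the honest strategy earns exactly $\phi_{t+1}$. There is nothing to assume when $t=T$. A strategy that sends $(y,Y)$ in period $t$ then earns at most $Q^Y_t(x,y)\le\phi_t(x)$, and the honest strategy attains both equalities. This completes the induction.

*Necessity.* Let $\phi_t$ be the payoff of the honest strategy, which is bounded and Borel. Then $Q^Y_t(x,y)$ is the payoff from sending $(y,Y)$ once and behaving honestly afterward. Hence (14) holds.

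We prove (7) by backward induction, assuming it for $t+1$ if $t<T$. By (14) and Lemma 1, $\phi_t$ is a maximum of $M$-Lipschitz functions. It is therefore Lipschitz, and is the integral of its almost-everywhere derivative.

Let $y$ be an interior point at which $\phi_t$ is differentiable. The function $\phi_t-Q^{\zeta_t(y)}_t(\cdot,y)$ is nonnegative and vanishes at $y$, so its derivative there is zero. By Lemma 1,

$$\phi_t'(y)=m^{\zeta_t(y)}_t(y,y)=m_t(y).$$

This proves (7) with $c_t=\phi_t(x^\delta_t)$. Now define $\lambda^Y_t$ by (8)–(9). Then (14) gives (10). ∎

### D. Proofs of the Corollaries

*Corollary 1.* Condition (11) is (10) with $Y=\zeta_t(y)$, so it is necessary. Conversely, take $c_t=0$. Set $\lambda^Y_t(y)=0$ if $Y=\zeta_t(y)$, and $\lambda^Y_t(y)=2M|X_t|$ otherwise, where $|X_t|$ is the length of $X_t$. Then (10) follows from (11) and the bound $M$. Equations (8)–(9) define bounded Borel payments as functions of $(y,\eta)$, and Theorem 1 applies. ∎

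*Corollary 2.* Here $m_t=H_t(T,\cdot)$. Since $\phi^{\bar S}_T=\phi^S_T$, backward induction with (3) shows that the honest payoff is $\phi^{\bar S}_t$. Averaging (3) gives (8)–(9), with $\phi_t=\phi^{\bar S}_t$ and the stated slacks.

Because $\phi^{\bar S}_t(x^\delta_t)=0$, this function has the form (7) exactly when the maximum in (4) is always attained at $\tau=T$. Both directions now follow from Theorem 1. ∎
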